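# Topological Stability of Constrained Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible sets defined by $j$ Lipschitz constraints on a compact Lipschitz manifold of dimension $d$. Papi and Sbaraglia proved that these sets depend on a parameter in a Lipschitz way, for the Hausdorff metric, if the generalized Jacobian keeps full rank after $d-j$ of its columns are deleted. We ask this for at most two columns, and obtain homeomorphisms between the feasible sets whose displacement satisfies the Lipschitz estimate. Full rank alone suffices when $d-j\le2$, or when $d$ is large in terms of $j$ and a condition number. It does not suffice when $d-j=3$: we construct a Lipschitz map whose generalized Jacobians all have full rank and whose zero set is not a topological manifold.

## 1 Introduction

We consider the multifunction
$$U(x):=\{u\in\mathcal M:\ c(u,x)\in C\},\qquad x\in X. \tag{1.1}$$
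Here $\mathcal M\subset\mathbb R^n$ is a compact Lipschitz manifold of dimension $d$ with a finite atlas, $X\subset\mathbb R^m$ is convex, and $C\subset\mathbb R^j$ is closed. The map $c$ is Lipschitz on the product of $\mathcal M$ with a neighborhood of $X$.

Papi and Sbaraglia [15, Theorem 3.2] showed that $U$ is Lipschitz for the Hausdorff metric $d_H$. They assume that, at each feasible point, one choice of $j$ columns gives an invertible submatrix of every element of the generalized Jacobian $\partial_uc$.

Hausdorff estimates of this kind are known under the weaker assumption that all elements of $\partial_uc$ have rank $j$, through Pourciau's open mapping theorem [16] or Mordukhovich's criterion [14]. The two assumptions are different [4]. Under the rank condition, continuous selections and implicit functions were obtained by Arutyunov, Izmailov and Zhukovskiy [2], [3], and Kondo [12] proved that the map can be approximated by smooth fibrations.

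These results do not say whether the feasible sets themselves are homeomorphic. For smooth constraints this is the stability property characterized by Guddat, Jongen and Rückmann [8]. For complementarity constraints, Jongen, Rückmann and Shikhman [10] obtain it from a strengthened qualification condition, which permits the use of an implicit function theorem.

We prove that there are homeomorphisms $U(x_1)\to U(x_2)$ that preserve the constraint values and move points by at most $L|x_1-x_2|$. The hypothesis concerns only $\min\{2,(d-j-2)_+\}$ columns, where [15] needs $d-j$, so it does not provide a splitting into dependent and independent variables. For $d-j=3$ it concerns one column, and we prove that this cannot be reduced to none. In particular, the implicit function theorem under the rank condition is false even topologically. We do not know whether two is the least possible number for $d-j\ge4$.

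Section 2 collects the tools. Section 3 states the results and derives the main one from a topological implicit function theorem, which is proved in Section 4. Section 5 contains the counterexample.

## 2 Generalized Jacobians and Fibrations

We write $\partial f$ for Clarke's generalized Jacobian [6]. For a surjective matrix $P$ we put $P^+=P^T(PP^T)^{-1}$.

**Definition 2.1** *A compact convex set $K\subset\mathbb R^{j\times d}$ is **regular** if all its elements have rank $j$. It has **$q$ spare directions** if there is a subspace $E\subset\mathbb R^d$ of codimension $q$ with $P(E)=\mathbb R^j$ for every $P\in K$. A Lipschitz map $g$ is **adapted** to $K$ if $Dg\in K$ almost everywhere.*

Regularity, spare directions and a strict bound $\|P^+\|<\tau$ all pass to small closed neighborhoods of $K$. On a convex domain an adapted map satisfies
$$g(v')-g(v)\in K(v'-v). \tag{2.1}$$

**Definition 2.2** *Given a chart $\psi$ at $u$, the set $\partial^\psi_uc(u,x)$ consists of the matrices $P$ such that some $[P,Q]$ belongs to the generalized Jacobian of $(v,x)\mapsto c(\psi^{-1}(v),x)$ at $(\psi(u),x)$.*

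The next lemma is a version, with parameters, of the selection theorems in [2], [3].

**Lemma 2.3** *Let $K$ be regular, with $\|P^+\|<\tau$ on $K$. For $g:\mathbb R^d\to\mathbb R^j$ adapted to $K$, $v\in\mathbb R^d$ and $z\in\mathbb R^j$, there is a point $R_g(v,z)$ such that*
$$g(R_g(v,z))=z,\qquad |R_g(v,z)-v|\le\tau|g(v)-z|. \tag{2.2}$$
*It is continuous in $(g,v,z)$, for locally uniform convergence of $g$, and commutes with translations preserving $g$. It depends only on the restriction of $g$ to the closed ball of center $v$ and radius $\tau|g(v)-z|$.*

**Proof.** For a unit vector $y$, the convex set $\{P^Ty:P\in K\}$ has distance greater than $1/\tau$ from $0$. Separation and a partition of unity give a smooth map $w$ on the unit sphere with $|w|\le1$ and $\langle y,Pw(y)\rangle>1/\tau$ for all $P\in K$.

If $g(v)\ne z$, solve
$$\dot v=w\left(\frac{z-g(v)}{|z-g(v)|}\right).$$
By (2.1), $|z-g(v)|$ decreases at rate at least $1/\tau$. The trajectory therefore has an endpoint $R_g(v,z)$ satisfying (2.2). If $g(v)=z$, put $R_g(v,z)=v$.

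The trajectory depends continuously on the data as long as $|z-g|\ge\varepsilon$, and its remaining part has length at most $\tau\varepsilon$. This proves continuity. The other assertions follow from the construction. ∎

A map is a *topological submersion* if near each point it is equivalent, by a homeomorphism of the source, to a projection $\mathbb R^k\times V\to V$ onto an open subset of the target. A metric space has the *disjoint disks property* if any two maps of the closed $2$-disk into it can be uniformly approximated by maps with disjoint images. ANR stands for absolute neighborhood retract.

**Theorem 2.4** *All manifolds below are topological and without boundary.*

*a) (Raymond; [13, Theorem 4.10]) The fibers of a Hurewicz fibration from a $d$-manifold onto $\mathbb R^j$ are homology $(d-j)$-manifolds.*

*b) (Moore, Edwards–Quinn; [13, Theorems 2.4 and 6.1]) A homology $k$-manifold with $k\le2$ is a manifold. A connected ANR homology $k$-manifold with $k\ge5$ is a manifold if it has the disjoint disks property and a point with a Euclidean neighborhood.*

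*c) (Dyer–Hamstrom, Chapman–Ferry and others; [13, Theorem 4.8]) A Hurewicz fibration between manifolds whose fibers are compact $k$-manifolds is a fiber bundle.*

*d) (Siebenmann [18, Corollary 6.14]) A proper topological submersion between manifolds is a fiber bundle.*

## 3 The Topological Stability

Let $Lip_x(c)$ be the Lipschitz constant of $c$ in $x$, and let $\Lambda_{\mathcal M}$ be the largest Lipschitz constant of the inverse charts. Put
$$q(k):=\begin{cases}0&k\le2,\\ 1&k=3,\\ 2&k\ge4.\end{cases} \tag{3.1}$$

**Theorem 3.1** *Let $\tau>0$. Suppose that for every $x\in X$ and $u\in U(x)$ there is a chart $\psi$ at $u$ such that:*

*i) every $P\in\partial_u^\psi c(u,x)$ has rank $j$ and satisfies $\|P^+\|<\tau$;*

*ii) $\partial_u^\psi c(u,x)$ has $q(d-j)$ spare directions.*

*Put $L=\tau\Lambda_{\mathcal M}Lip_x(c)$. Then for all $x_1,x_2\in X$ there is a homeomorphism $H:U(x_1)\to U(x_2)$ with*
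$$c(H(u),x_2)=c(u,x_1),\qquad |H(u)-u|\le L|x_1-x_2|. \tag{3.2}$$
*Under i) alone, there is a continuous map $H$ satisfying (3.2). In either case $U$ is $L$-Lipschitz for $d_H$, unless all its values are empty.*

**Remark 3.2** The assumption of [15] is that a submatrix $P_\pi$, formed by $j$ fixed columns, satisfies $\|P_\pi^{-1}\|<\tau$ on a set containing every $\partial^\psi_uc(u,x)$. This gives i) and $d-j$ spare directions. Thus Theorem 3.1 contains [15, Theorem 3.2]. The assertion under i) alone is essentially known and is included for completeness.

**Corollary 3.3** *Assume i), and let $\kappa\ge1$ bound $\|P\|\,\|\tilde P^+\|$ for all $P,\tilde P$ in each of the sets $\partial^\psi_uc(u,x)$ occurring there. The homeomorphisms of Theorem 3.1 exist if*
$$d\le j+2\qquad\text{or}\qquad d>2+18\,j\,\kappa^2\log(7\kappa).$$

Assumption ii) cannot be removed.

**Theorem 3.4** *For $j=432$ there is a Lipschitz map $f:\mathbb R^{j+3}\to\mathbb R^j$, adapted to a regular set, such that $f^{-1}(0)$ is not a topological manifold. Moreover, there is a multifunction (1.1) satisfying i), with $\mathcal M$ smooth, $d=j+3$, $X=[0,1]$ and $C=\{0\}$, such that $U(0)$ is a manifold and $U(1)$ is not.*

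Theorem 3.1 rests on the following local result.

**Theorem 3.5** *Let $f$ be $\mathbb R^j$-valued and Lipschitz near $v_0\in\mathbb R^d$. If $\partial f(v_0)$ is regular and has $q(d-j)$ spare directions, then $f$ is a topological submersion near $v_0$.*

We postpone the proofs of Theorems 3.5 and 3.4 to Sections 4 and 5.

**Proof of Theorem 3.1.** We may subdivide the segment $[x_1,x_2]$ and compose the resulting maps. It therefore suffices to treat distinct $x_1,x_2$ in a small neighborhood of a given $x_0\in X$. We may assume $Lip_x(c)>0$. If $U(x_0)$ is empty, so is $U(x)$ nearby, and there is nothing to prove.

**First part (reduction to one chart).** Cover $U(x_0)$ by coordinate balls $B_1,\dots,B_N$ with associated sets $K_i$, chosen as follows. Each $K_i$ is regular, has $q(d-j)$ spare directions if ii) is assumed, and satisfies $\|P^+\|<\tau'$ for some $\tau'<\tau$. For $x$ near $x_0$, the map $c(\cdot,x)$ is adapted on $B_i$ to a fixed compact convex subset of the interior of $K_i$. This is possible by upper semicontinuity of the generalized Jacobian: adaptedness holds for almost every $x$ by Fubini's theorem, and for every $x$ by weak-$*$ convergence.

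Take Lipschitz functions $\phi_i\ge0$, compactly supported in $B_i$, with $\sum\phi_i\le1$ and with equality on an open set $O\supset U(x_0)$. Define
$$g_i=c(\cdot,x_1)+(\phi_1+\dots+\phi_i)\big(c(\cdot,x_2)-c(\cdot,x_1)\big),\qquad 0\le i\le N.$$
For $x_1,x_2$ near $x_0$, each $g_i$ is adapted on each $B_l$ to a compact convex subset of the interior of $K_l$.

By compactness, $C$ has an open neighborhood $V$ such that $g^{-1}(V)\subset O$ for every map $g$ uniformly close to $c(\cdot,x_0)$. In particular $g_0^{-1}(C)=U(x_1)$ and $g_N^{-1}(C)=U(x_2)$.

We shall construct maps $H_i:g_{i-1}^{-1}(C)\to g_i^{-1}(C)$ with $g_i\circ H_i=g_{i-1}$ and
$$|H_i(u)-u|\le\tau'\Lambda_{\mathcal M}Lip_x(c)\,\big(\phi_i(u)+o(1)\big)\,|x_1-x_2|, \tag{3.3}$$
where $o(1)\to0$ uniformly as $x_1,x_2\to x_0$. Under i) alone, take $H_i(u)=R_{g_i}(u,g_{i-1}(u))$ in the chart of $B_i$ for $u\in\operatorname{supp}\phi_i$, and $H_i(u)=u$ elsewhere.

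**Second part (construction of a homeomorphism).** Assume ii), and write $g=g_{i-1}$, $g'=g_i$. Let $\zeta$ be a cutoff function compactly supported in $B_i$ and equal to $1$ near $\operatorname{supp}\phi_i$. With a mollifier $\mu$, define in the chart
$$g^s(v)=g(v)+\zeta(v)\int\big(g(v+sw)-g(v)\big)\mu(w)\,dw,\qquad |s|<s_0,$$
and put $g^s=g$ outside $B_i$. For small $s_0$ these maps are adapted to $K_i$ on $B_i$.

The Lipschitz map $(u,s)\mapsto(g^s(u),s)$ is proper over $V\times(-s_0,s_0)$. At each point above this set, in one of our charts, its generalized Jacobian consists of matrices
$$\begin{pmatrix}P&*\\0&1\end{pmatrix},\qquad P\in K_l.$$
By Theorem 3.5 and Theorem 2.4 d), it is a fiber bundle there, hence a product along the interval. We obtain homeomorphisms
$$k_s:g^{-1}(C)\to(g^s)^{-1}(C),\qquad g^s\circ k_s=g,$$
which tend uniformly to the inclusion as $s\to0$. Define $g'^s$ and $k'_s$ in the same way.

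For small $s>0$, the difference $g'^s-g^s$ has compact support in the interior of $\{\zeta=1\}$, where both maps are smooth. We use Moser's path method. Put $G_\theta=g^s+\theta(g'^s-g^s)$, and let $\Phi_s$ be the time-one map of the compactly supported field
$$-(DG_\theta)^+(g'^s-g^s),\qquad 0\le\theta\le1.$$
The value of $G_\theta$ is constant along trajectories, so $g'^s\circ\Phi_s=g^s$. The speed is at most $\tau'Lip_x(c)(\phi_i+O(s))|x_1-x_2|$. Consequently $H_i=(k_s')^{-1}\circ\Phi_s\circ k_s$ is a homeomorphism satisfying (3.3), provided $s$ is small enough in terms of $x_1,x_2$.

**Conclusion.** Let $H=H_N\circ\dots\circ H_1$. All intermediate images of $u$ are within $O(|x_1-x_2|)$ of $u$. Summing (3.3), and using $\sum\phi_i\le1$ and $\tau'<\tau$, gives (3.2). Exchanging $x_1$ and $x_2$ gives the Hausdorff estimate. ∎

**Proof of Corollary 3.3.** In the first case ii) follows from i). In the second, rescale $K=\partial^\psi_uc(u,x)$ so that $\|P^+\|\le1$ and $\|P\|\le\kappa$ on $K$. Choose a $1/(3\kappa)$-net $\{y_i\}$ in the unit sphere of $\mathbb R^j$ with at most $(7\kappa)^j$ points. By separation there are unit vectors $w_i$ with $\langle y_i,Pw_i\rangle\ge1$ on $K$.

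The projection of $w_i$ on a uniformly random $2$-plane is longer than $1/(3\kappa)$ with probability
$$\left(1-\frac1{9\kappa^2}\right)^{(d-2)/2}<(7\kappa)^{-j}.$$
So for some plane this happens for no $i$. Let $E$ be its orthogonal complement and $w_i'$ the projection of $w_i$ on $E$. If $|y-y_i|\le1/(3\kappa)$, then $\langle y,Pw_i'\rangle\ge1/3$. Hence $P(E)=\mathbb R^j$ for every $P\in K$. ∎

## 4 The Topological Implicit Function Theorem

The use of Theorem 2.4 follows a scheme applied by Lytchak and Nagano [13] to strainer maps. The additional ingredient is the following proposition. It is modeled on Daverman's theorem on products with $\mathbb R^2$ [7]. No product structure is available here, and the convexity of $K$ takes its place.

**Proposition 4.1** *Let $f:\mathbb R^d\to\mathbb R^j$ be adapted to a regular set with two spare directions, and let $d-j\ge5$. Then every level set $Z=f^{-1}(z)$ has the disjoint disks property.*

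**Proof.** Choose a linear map $\ell:\mathbb R^d\to\mathbb R^2$ whose kernel is the subspace $E$ of Definition 2.1. Then $g=(f,\ell)$ is adapted to a regular set $K$. Let $\|P\|\le\Lambda$ and $\|P^+\|<\tau$ on $K$, and let $\alpha,\beta:D^2\to Z$ be continuous.

Approximate $\ell\alpha$ by a piecewise linear map $\pi$ that is injective on each triangle, and replace $\alpha$ by $R_g(\alpha,(z,\pi))$. Its image is now a finite union of compact sets $\Sigma$ on which $\ell$ is injective. It suffices to move $\beta$ off one such $\Sigma$ by an arbitrarily small amount, since later and smaller moves preserve this disjointness.

Extend $(\ell|_\Sigma)^{-1}$ by Tietze's theorem and apply $R_g$. This gives a continuous section $\sigma:\mathbb R^2\to Z$ of $\ell$ whose image contains $\Sigma$. Put $p=\sigma\ell\beta$ and $\omega=\beta-p$. We need a nowhere vanishing $\omega'$, close to $\omega$, with
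$$g(p+\omega')=g(p). \tag{4.1}$$
Indeed, $p+\omega'$ then maps into $Z$ and misses the image of $\sigma$.

Fix $A\in K$ and a large integer $N$. For $a\in D^2$ and $0\le i\le N$ set
$$g_{a,i}(w)=\left(1-\frac iN\right)\big(g(p(a)+w)-g(p(a))\big)+\frac iN\,Aw.$$
These maps are adapted to $K$, and $|g_{a,i+1}(w)-g_{a,i}(w)|\le2\Lambda|w|/N$. Let $R_{a,i}=R_{g_{a,i}}(\cdot,0)$ and $\theta=2\tau\Lambda/N$. We choose $N$ so that $(3+2\tau\Lambda)\theta\le1/2$.

Given $\varepsilon>0$, let $Q=\{|\omega|\le\varepsilon\}$ and $Q_0=\{|\omega|=\varepsilon\}$. On $Q_0$ define $\omega_0=\omega$ and $\omega_{i+1}(a)=R_{a,i+1}(\omega_i(a))$. Then $|\omega_{i+1}-\omega_i|\le\theta|\omega_i|$, so $\omega_N$ maps $Q_0$ into $\ker A\setminus\{0\}$. Since $\dim Q\le2$ and $\dim\ker A\ge3$, the extension theorem for maps into spheres extends it to a map $Q\to\ker A\setminus\{0\}$ bounded by $2^N\varepsilon$.

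We now extend the other $\omega_i$ by descending induction. Suppose $\omega_{i+1}$ has been extended to $Q$, without zeros and with $g_{a,i+1}(\omega_{i+1}(a))=0$. Extend $\omega_i-\omega_{i+1}$ from $Q_0$ to a map $e$ on $Q$ with $|e|\le2\theta|\omega_{i+1}|$, and put
$$\omega_i(a)=R_{a,i}\big(\omega_{i+1}(a)+e(a)\big).$$
This agrees with the given values on $Q_0$. By (2.2),
$$|\omega_i-\omega_{i+1}|\le(3+2\tau\Lambda)\theta\,|\omega_{i+1}|\le\tfrac12|\omega_{i+1}|.$$
We arrive at $0<|\omega_0|\le4^N\varepsilon$ on $Q$. The map equal to $\omega_0$ on $Q$ and to $\omega$ elsewhere satisfies (4.1). Since $N$ does not depend on $\varepsilon$, it is as close to $\omega$ as we wish. ∎

**Proof of Theorem 3.5.** Let $k=d-j$. If $k=3$ or $4$, append to $f$ a linear map onto $\mathbb R^{k-2}$ with kernel $E$. If the enlarged map is a topological submersion, so is $f$. This reduces the claim to $k=2$, and we may assume $k\le2$ or $k\ge5$.

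Suppose $v_0=0$ and $f(0)=0$. Take $A\in\partial f(0)$ and a small closed convex neighborhood $K$ of $\partial f(0)$. Choose a cutoff $\zeta$ with small support, equal to $1$ near $0$, and with $|v|\,|\nabla\zeta(v)|$ small; a slowly varying function of $\log|v|$ will do. Since $|f(v)-Av|=O(|v|)$, the map $A+\zeta(f-A)$ is adapted to $K$.

Repeat this perturbation of $A$ periodically along a lattice in $\ker A$, and call the resulting map $f$ again. It descends to a proper map
$$\bar f:\mathbb T^k\times\mathbb R^j\to\mathbb R^j.$$
The map $R_f$ also descends. A homotopy $h_t$ with initial lift $\tilde h_0$ lifts to $R_f(\tilde h_0,h_t)$, so $\bar f$ is a Hurewicz fibration. By Theorem 2.4 a), its fibers are homology $k$-manifolds, and so are their covering spaces $Z=f^{-1}(z)$.

Each $Z$ is a retract of $\mathbb R^d$, hence a connected ANR. If $k\ge5$, it has Euclidean points where $f=A$, and it has the disjoint disks property by Proposition 4.1. In all our cases Theorem 2.4 b) shows that the fibers are manifolds. By Theorem 2.4 c), $\bar f$ is a bundle. It agrees with the original map near $0$. ∎

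## 5 A Level Set Which Is Not a Manifold

We construct a zero set containing a self-similar family of linked solid tori whose diameters tend to zero, with a linking pattern that makes this impossible in a manifold. The obstruction goes back to Bing [5], and self-similar Euclidean realizations of such spaces are due to Semmes [17]. Our task is to keep the whole convex hull of the Jacobians of full rank. The notation of this section is independent of (1.1).

### The pattern

Let $D\subset\mathbb R^3$ be the square curve with vertices $o_0=e_1$, $o_1=e_2$, $o_2=-e_1$, $o_3=-e_2$. Let $T$ be its closed $\delta$-neighborhood, where $\delta$ is a small absolute constant. A much smaller number $r>0$ will be chosen last. Put
$$g_k=o_k+(-1)^ke_3,\qquad h_k=o_k-(-1)^ke_3.$$
For $\nu=(k,i)\in\mathbb Z_4\times\{-1,0,1\}$, let $\xi_\nu=o_k+i\delta g_k/10$, and let $D_\nu$ be the boundary of the square
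$$\{\xi_\nu+r(\alpha g_k+\alpha'h_k):\ |\alpha|\le\tfrac12,\ 0\le\alpha'\le1\}.$$
Its closed $\delta r$-neighborhood $T_\nu$ is a translate of $rO_\nu T$, where $O_\nu$ belongs to the group $\mathcal O$ of the three cyclic permutations of the coordinates.

On the side $\alpha'=0$, mark the six points $\alpha=\pm\frac1{20},\pm\frac3{20},\pm\frac5{20}$. Call them alternately *incoming* and *outgoing* along that side. Join each square with first index $k$ to each square with first index $k+1$ by a segment from an outgoing point to an incoming point, using every marked point once. This gives a set $\mathcal E$ of $36$ segments. For $e\in\mathcal E$, put $\eta_e^\nu=-\frac12$ if $e$ starts on $D_\nu$, $\eta^\nu_e=\frac12$ if it ends there, and $\eta^\nu_e=0$ otherwise.

Let $\mathcal L\subset T$ be the link obtained from the twelve squares by a crossing change along each segment. That is, two fingers are pushed along the segment, one from each end, and hooked in a clasp.

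**Lemma 5.1** *There is an even number $n_0>0$ with the following property. Consider nested solid tori in which each torus contains twelve tori of the next generation in the pattern $(T,\mathcal L)$. Take $n_0$ disjoint locally flat meridian disks of the first torus, colored alternately red and blue. Then every generation contains a torus meeting both colors.*

**Proof.** We first show that every meridian disk transverse to $\mathcal L$ meets it at least $18$ times; compare the clasp computations in [1].

The polar angle about the $e_3$-axis is constant on each square and monotone on each segment. Since incoming and outgoing fingers alternate, we can tilt the arcs between them to make them monotone too. Thus $\mathcal L$ is obtained from a closed braid with $18$ strands by replacing some trivial two-strand tangles by clasps, which we put at distinct angles.

Fill $T$ along its meridian to get $S^1\times S^2$, and take the double cover $Y$ branched over $\mathcal L$. For the braid, this cover is a bundle with fiber $\Sigma$ of genus $8$. Each clasp changes it by surgery on a curve in a fiber. The slope differs from the fiber slope, which corresponds to two unhooked fingers.

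Such a surgery turns $\Sigma\times[0,1]$ into a rational homology product. Indeed, relative to either end, the exterior of the curve has $H_1$ generated by its meridian and $H_2$ generated by the boundary torus. Any filling other than the fiber slope kills both over $\mathbb Q$. Hence the infinite cyclic cover $\tilde Y$ has the rational cohomology ring of $\Sigma$.

A meridian disk with $n$ intersections gives a closed surface in $\tilde Y$ with nonzero homology class and first Betti number $(n-2)_+$. The cup product evaluated on this surface has rank $16$, so $n\ge18$.

The exterior of $\mathcal L$ in $T$ is irreducible. By the linking numbers of the clasps, a ball with boundary in this exterior contains all components or none, and the first case would give a meridian disk missing $\mathcal L$.

Now take $n_0$ alternately colored meridian disks transverse to $\mathcal L$. Compressing them in the exterior only deletes intersection points, so it does not increase the number of color changes along any component. We may therefore suppose the punctured disks incompressible. They are also boundary-incompressible, since the exterior is irreducible with toral boundary and they are not annuli.

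By Kneser–Haken finiteness [9, Chapter III], all but $h$ of the regions between consecutive disks are products in the exterior, where $h$ depends only on $\mathcal L$. Each product region contains at least $18$ arcs from red to blue. For $n_0\ge3h$ there are thus at least $18(n_0-h)\ge12n_0$ color changes. Some component has at least $n_0$ of them.

Finally we use the interlacing criterion of Kasprowski and Powell [11, Lemma 2.11 and the first half of the proof of Theorem 3.1]. It says that if, in every transverse position, $n_0$ alternating meridian disks give at least $n_0$ color changes on some component, then every generation contains a torus meeting both colors. The hypothesis is invariant under homeomorphisms of the solid torus, so the framings play no role. ∎

### One equation for each crossing change

Write $\operatorname{med}$ for the median of three numbers, and for $a\le b$ put
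$$\langle\eta;a,b\rangle=\eta-\operatorname{med}(a,\eta,b).$$
Let $\vartheta$ be the continuous function equal to $1$ on $(-\infty,\frac12]$, equal to $0$ on $[1,\infty)$, and affine in between.

**Lemma 5.2** *There are $\gamma\in(0,\frac13]$ and $\Gamma\ge1$, independent of small $r$, with the following property. For each $e\in\mathcal E$ there are a vector $v_e$ parallel to $e$, with $|v_e|\le\frac32$, and a cylinder $Q_e$ about $e$. The cylinders are disjoint. There are also functions $a^\pm(\xi)$, $b^\pm(\xi)$ and $\chi(\xi,\eta)$, bounded by $0.6$ in absolute value and vanishing for $\xi$ outside a compact subset of $\operatorname{int}T$, such that:*

*a) $a^-\le0\le a^+$ and $b^-\le b^+$, with $b^-=b^+$ off $Q_e$. The functions $a^\pm$, $b^\pm$ and $r\chi$ are $\Gamma$-Lipschitz.*

*b) The derivatives of $a^\pm$ along $v_e$, and of $\chi$ along $(v_e,1)$, are at most $\frac23$. The derivatives of $b^\pm$ along $v_e$ are at most $1$, and at most $1-\gamma$ on the other cylinders.*

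*c) On $T_\nu$ we have $b^-\le\eta_e^\nu\le b^+$ and $\chi(\xi,\eta_e^\nu)=\eta_e^\nu$.*

*d) On $\{|\xi-\xi_\nu|\le\delta^3\}$ we have $a^+=0.6$ if $\eta_e^\nu=\frac12$, $a^-=-0.6$ if $\eta_e^\nu=-\frac12$, and $a^\pm=0$ if $\eta_e^\nu=0$.*

**Proof.** The constants $c_0,C_0,C_1$ below are absolute. Let $e$ join $p\in D_\nu$ to $p'\in D_{\nu'}$, where $\nu$ has first index $k$. Put $v_e=(1+C_0\delta r)(p'-p)$, and introduce coordinates $(s,z)$ by
$$\xi=\tfrac12(p+p')+sv_e+z_1g_k+z_2g_{k+1}.$$
For $k=0$, the covector $(-1,1,1)$ annihilates $g_0,g_1$ and takes the values $2,-2,2$ on $o_1-o_0,h_0,h_1$. By symmetry, for every $k$ the coordinates are uniformly nondegenerate, and $ds(h_k)<0<ds(h_{k+1})$ uniformly.

Points of the two squares have the form $p+\alpha g_k+\alpha'h_k$ and $p'+\beta g_{k+1}+\beta'h_{k+1}$, with $\alpha',\beta'\ge0$. Their difference in $s$ exceeds that of $p,p'$ by an amount comparable to $\alpha'+\beta'$. Their difference in $z$ is $(-\alpha,\beta)+O(\alpha'+\beta')$. Therefore
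$$s'-s+|z'-z|\ge1+c_0(|z|+|z'|)-C_1\delta r\qquad\text{on }T_\nu\times T_{\nu'}. \tag{5.1}$$
After translating the squares by $v_e/2$ and $-v_e/2$ respectively, their marked sides are at distance comparable to $C_0\delta r$. By the same computation, all other pairs of sides are at distance at least a constant times $r$. With $C_0$ large and then $\delta$ small, we get
$$\operatorname{dist}(T_\nu+v_e/2,\ T_{\nu'}-v_e/2)\ge\delta r. \tag{5.2}$$

On the line through any other segment, within $T$, we have
$$|z|\ge c_0r,\qquad \big||s|-\tfrac12\big|\le\Gamma_0|z|, \tag{5.3}$$
after decreasing $c_0$, with $\Gamma_0$ depending only on $\delta$. There are three cases.

- For a segment between the same two groups of squares, $z=((\frac12-\bar s)\alpha,(\frac12+\bar s)\beta)$ with $\bar s=(1+C_0\delta r)s$. Here $|\alpha|,|\beta|\ge r/10$, and one of them is at least $\delta/20$.
- A segment along an adjacent side of $D$ meets one $z$-axis at distance at least $r/10$ from $0$, at a point where $|\bar s|=\frac12$. Its projection is uniformly transverse to that axis, because the two sides of $D$ are horizontal and the vectors $g_k$ are not.
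- Along the opposite side, $|z|$ is bounded below.

Let $Q_e=\{|z|\le2C_1\delta r/c_0,\ |s|\le\frac12+\delta^2\}$. For small $\delta$ these cylinders are disjoint, and (5.3) holds on the other cylinders with $c_0r/2$ in place of $c_0r$ and a larger $\Gamma_0$. Define
$$a^+(s,z)=\operatorname{med}\big(0,\tfrac23(s+\tfrac12),0.6\big)\,\vartheta\big(|z|/\delta^2\big)\,\vartheta\big((s-\tfrac12)/\delta^2\big),\qquad a^-(s,z)=-a^+(-s,z).$$
These functions satisfy d) and their part of b). Next put
$$s^*=s-\gamma\operatorname{meas}\big\{\tilde s\le s:\ \big||\tilde s|-\tfrac12\big|\le\Gamma_0|z|\big\},\qquad \gamma=\min\{\tfrac13,\,c_0/(8\Gamma_0)\}.$$
Then $|s^*-s|\le c_0|z|/2$ and $0<\partial_ss^*\le1$, with $\partial_ss^*=1-\gamma$ on the other cylinders.

Let $d^*$ be the distance from $T_\nu$ for the metric $|\Delta s^*|+|\Delta z|$, and put
$$b_0=\min\{\tfrac12,\,d^*-\tfrac12\},\qquad b_1=b_0+(C_1\delta r-c_0|z|/2)_+.$$
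We have $b_0=-\frac12$ on $T_\nu$, and $b_1\ge\frac12$ on $T_{\nu'}$ by (5.1). By (5.2), there is a $1/(\delta r)$-Lipschitz function $\chi_0$ equal to $-\frac12$ on $T_\nu+v_e/2$ and to $\frac12$ on $T_{\nu'}-v_e/2$. The functions
$$b^-=\operatorname{med}(a^-,b_0,a^+),\qquad b^+=\operatorname{med}(a^-,b_1,a^+),\qquad \chi=\operatorname{med}\big(a^-,\chi_0(\xi-\eta v_e),a^+\big)$$
have the required properties. ∎

### The model map

Let $I=\mathbb Z_4\times\mathcal O\times\mathcal E$, a set with $432$ elements. We use variables $(\xi,\eta)\in\mathbb R^3\times\mathbb R^I$. The first entry of $m=(n,O,e)$ is its *block*, and we put $v_m=Ov_e$. We write $\eta_{(n)}$ for the variables of block $n$, measured in the maximum norm.

To $m=(0,\mathrm{Id},e)$ we assign the functions, the cylinder and the numbers $\eta_e^\nu$ of Lemma 5.2. For all other $m$, these functions and numbers are zero and $Q_m$ is empty. This defines vectors $\eta^\nu\in\mathbb R^I$.

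Enlarge $\Gamma$ by a fixed factor, so that it absorbs the numerical constants in the derivative bounds below. Set
$$N=2\Gamma,\quad \varepsilon=\frac{\gamma}{1000\Gamma^2},\quad t=\frac{\varepsilon^2\delta^3}{80},\quad N'=\Gamma+\frac{2N}t,\quad W=1000\Big(\Gamma+\frac{2N'}t\Big).$$
These numbers, and the constants in $O(\cdot)$ below, do not depend on $r$. Put $\lambda=\varepsilon^2r$ and
$$\Theta(s)=s+(W-1)\operatorname{med}(-t/W,s,t/W).$$
Define a reference map, whose zero set is $\mathbb R^3\times\{0\}$, by
$$F^\circ_m=\begin{cases}\eta_m+(W-1)\langle\eta_m;-1,1\rangle&\text{in block }0,\\ W\eta_m&\text{in blocks }1,2,\\ \Theta(\eta_m)&\text{in block }3.\end{cases}$$
We modify it inside $\Omega=T\times\{\|\eta\|\le1\}$, where
$$\|\eta\|=\max\big\{r^{3/2}|\eta_{(0)}|,\ r^{3/2}|\eta_{(1)}|,\ r^{2/3}|\eta_{(2)}|,\ |\eta_{(3)}|/t\big\}.$$
We use the auxiliary functions
$$\zeta=\vartheta(\|\eta\|),\qquad \zeta'=\vartheta(2\|\eta\|)\,\vartheta(W|\eta_{(3)}|/t),\qquad \phi_\nu=\tfrac1{10}\big(\delta^3-|\xi-\xi_\nu|\big)_+,$$
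$$\rho=r\zeta'\sum_\nu\vartheta\big(|\xi-\xi_\nu|/\delta^3\big)\,\vartheta\big(10|\eta_{(0)}-\eta^\nu_{(0)}|\big).$$
For $m$ in block $0$, let
$$\begin{aligned}G_m={}&(W-1)\langle\eta_m;-1,1\rangle+(1-\varepsilon)\langle\eta_m;\zeta a^-,\zeta a^+\rangle\\&+(\varepsilon-\lambda)\langle\eta_m;\zeta b^-,\zeta b^+\rangle+\lambda\big(\eta_m-\zeta'\chi(\xi,\eta_m)\big).\end{aligned}$$
Put $F_m=G_m$, except where some $\phi_\nu>0$. There put
$$F_m=\operatorname{med}\Big(G_m-\lambda\zeta'\phi_\nu,\ \ r\Theta\big((\eta_m-\eta_m^\nu)/r\big),\ \ G_m+\lambda\zeta'\phi_\nu\Big). \tag{5.4}$$
In block $1$ put $F_m=\eta_m+(W-1)\langle\eta_m;-\rho,\rho\rangle$. In blocks $2$ and $3$ put $F_m=F_m^\circ$. Then $F$ is Lipschitz and equals $F^\circ$ off the interior of $\Omega$.

Let $\Pi_\nu$ send the coordinate $(n,O,e)$ to $(n+1,O_\nu O,e)$. Let $S_\nu$ be the similarity that maps $T$ onto $T_\nu$ with linear part $rO_\nu$, and sends $\eta$ to $\eta^\nu+r\Pi_\nu\eta$. For small $r$, the sets $S_\nu\Omega$ are disjoint and lie in the interior of $\Omega$. We claim that
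$$F\circ S_\nu=r\,\Pi_\nu F^\circ\qquad\text{on }\Omega. \tag{5.5}$$
Indeed, on $S_\nu\Omega$ we have
$$|\eta_{(0)}-\eta^\nu_{(0)}|\le rt,\qquad |\eta_{(1)}|,|\eta_{(2)}|\le r^{-1/2},\qquad |\eta_{(3)}|\le r^{1/3}.$$
Thus $\zeta=\zeta'=1$ and $\rho=r$, which settles blocks $1,2,3$. In block $0$, Lemma 5.2 c), d) give $G_m=0$ when $\eta_m=\eta_m^\nu$, and $G_m$ is $2$-Lipschitz in $\eta_m\in[-1,1]$. So $G_m$ and the middle entry of (5.4) are both at most $2rt$ in absolute value. Since $\lambda\phi_\nu\ge\lambda\delta^3/20=4rt$, the median is the middle entry. This proves (5.5).

We certify the rank condition with explicit test vectors. Let $y\in\mathbb R^I$ and $i\in I$ satisfy $|y_i|=\max_m|y_m|=1$, and put $\sigma_m=\operatorname{sign}y_m$. Define $w=w(y,i)$ to have $\xi$-component $\sigma_iv_i$ and $\eta$-components
$$w_m=\begin{cases}\sigma_i&m=i,\\ N\sigma_m&m\ne i\text{ in the block of }i,\\ N'\sigma_m&m\text{ in the next block (mod 4)},\\ 0&\text{otherwise.}\end{cases}$$

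**Proposition 5.3** *For small $r$, almost every value $P$ of $DF$ or $DF^\circ$ satisfies*
$$\langle y,Pw(y,i)\rangle\ge\lambda/7\qquad\text{for all such }y,i. \tag{5.6}$$

**Proof.** For $F^\circ$ the left side is at least $1$. For $F$, write it as $\sum_m|y_m|\Delta_m$, with $\Delta_m=\sigma_m\,dF_m(w)$. We ignore indices with $y_m=0$.

In blocks $2$ and $3$ we have $\Delta_m\ge0$. In block $1$, since $d\rho(w)=O(r)$, we have $\Delta_m\ge1$ if $w_m\ne0$, and $\Delta_m=O(r)$ otherwise.

The differential of a median equals almost everywhere the differential of one of its entries. Thus in block $0$, at almost every point,
$$dF_m=\alpha_0\,d\eta_m+\alpha_1\,d(\eta_m-\zeta a)+\alpha_2\,d(\eta_m-\zeta b)+\lambda\,d(\eta_m-\zeta'\tilde\chi). \tag{5.7}$$
Here $a\in\{a^\pm,0\}$, $b\in\{b^\pm,0\}$ and $\tilde\chi\in\{\chi,\chi\pm\phi_\nu,0\}$. The zero choices account for the middle entry of (5.4). The coefficients satisfy
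$$\alpha_0\ge0,\qquad 0\le\alpha_1\le1,\qquad 0\le\alpha_2\le\varepsilon,\qquad \alpha_2\ge\varepsilon/2\ \text{ if }\xi\notin Q_m.$$
By the choice of $\Gamma$,
$$|da(w)|,\ |db(w)|\le\Gamma-1,\qquad \lambda|d\tilde\chi(w)|\le\Gamma\varepsilon^2\max\{1,|w_m|\}.$$
Block $0$ has $108$ indices. We distinguish four cases.

*The index $i$ lies in block $0$.* Then $d\zeta(w)$ and $d\zeta'(w)$ are $O(r^{3/2})$, and block $1$ contributes nonnegatively. Lemma 5.2 b) and $|d\phi_\nu(v_i)|\le1/6$ give
$$\Delta_i\ge\lambda/6-O(r^{3/2})\ge\lambda/7.$$
If $\xi\in Q_m$ for some $m\ne i$, this improves to $\Delta_i\ge\lambda/7+\gamma\varepsilon/2$. For $m\ne i$ in block $0$,
$$\Delta_m\ge(\alpha_1+\alpha_2)(N-\Gamma)-\Gamma\varepsilon^2N.$$
This is nonnegative off $Q_m$. On $Q_m$ it is at least $-2\Gamma^2\varepsilon^2\ge-\gamma\varepsilon/2$. Since the cylinders are disjoint, (5.6) follows.

*The index $i$ lies in block $1$.* Now $w_m=0$ in block $0$, and $d\zeta(w),d\zeta'(w)=O(r^{2/3})$. Hence $\Delta_m\ge-3\Gamma$ in block $0$. Almost everywhere on $\{\rho=0\}$ we have $\Delta_i=W$, which dominates these terms.

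On $\{\rho>0\}$ we have $\zeta=1$. By Lemma 5.2 d), the term $\langle\eta_m;a^-,a^+\rangle$ is locally equal there to $0$ or to $\eta_m$. So $\Delta_m\ge-3\Gamma\varepsilon$ in block $0$, while $\Delta_i\ge1$. In both situations the sum is at least $1/2$.

*The index $i$ lies in block $2$.* Again $w_m=0$ in block $0$, and $|d\zeta(w)|\le2N'/t$. The derivative of $\zeta'$ is multiplied by $\lambda$ and contributes $O(r)$. Hence $\Delta_m\ge-3(\Gamma+2N'/t)$ in block $0$. As $\Delta_i=W$, the sum is at least $1/2$.

*The index $i$ lies in block $3$.* Now $w_m=N'\sigma_m$ in block $0$, and $|d\zeta(w)|\le2N/t$. By the choice of $N'$, the first three terms of (5.7) contribute nonnegatively. Thus
$$\Delta_m\ge-\Gamma\varepsilon^2N'\zeta'-O(r).$$
We always have $\Delta_i\ge1$. Where $\zeta'>0$ we have $|\eta_{(3)}|<t/W$, and so $\Delta_i=W$. The sum is again at least $1/2$. ∎

We now fix such an $r$.

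**Lemma 5.4** *There is a homeomorphism $\mathbb R^3\to F^{-1}(0)$, equal to $\xi\mapsto(\xi,0)$ outside a compact subset of $\operatorname{int}T$, under which the tori $T_\nu\times\{\eta^\nu\}$ have cores $\mathcal L$.*

**Proof.** At a zero of $F$, blocks $1,2,3$ vanish. Also $|\eta_{(0)}|<1$, since $F_m$ has the sign of $\eta_m$ when $|\eta_m|\ge1$. We may therefore set $\zeta=\zeta'=1$. Each remaining equation then involves only $\xi$ and its own variable $\eta_m$.

For $\xi\notin Q_m$, the function $F_m$ increases in $\eta_m$ at rate at least $\varepsilon/2-\Gamma\varepsilon^2>0$. So its equation determines $\eta_m$ continuously from $\xi$. Near $Q_e$, this eliminates every variable except $\eta_m$ with $m=(0,\mathrm{Id},e)$.

For this $m$, the function $F_m$ increases along $(v_e,1)$ at rate at least $\lambda/6$. Its zero set is therefore a graph over the coordinates $(\varsigma,z)$, where $\varsigma=s-\eta_m$. Off $Q_e$ it is also a graph over $(s,z)$. There $\varsigma$ is strictly increasing in $s$, since it is continuous and injective on each line and equals $s$ far away.

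Extend this function $\varsigma(s,z)$ across a slightly larger cylinder, keeping it continuous and strictly increasing in $s$. Doing so for all $e$ gives the required homeomorphism.

Inside the cylinder, the two arcs of squares still project to the two $z$-axes. At $z=0$, however, the initial point $p$ has $\varsigma=s(p)+\frac12>0$, whereas the final point $p'$ has $\varsigma=s(p')-\frac12<0$. Their order has been reversed. This is the crossing change along $e$. ∎

**Proof of Theorem 3.4.**

**First part (iteration).** Put $f_0=F^\circ$. Let $f_{l+1}$ equal $r\Pi_\nu f_l\circ S_\nu^{-1}$ on each $S_\nu\Omega$, and $F$ elsewhere. By (5.5), the pieces agree on their boundaries.

Let $K$ be the set of matrices satisfying (5.6) whose norm is at most $\max\{Lip(F),Lip(F^\circ)\}$. It is compact and convex. It is regular because (5.6) excludes $y^TP=0$ for $y\ne0$. The family of test vectors is equivariant under the pairs $(O_\nu,\Pi_\nu)$, so every $f_l$ is adapted to $K$.

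The maps $f_l$ converge uniformly to a map $f$ adapted to $K$. Moreover $|f-f_l|=O(r^l)$, and $f=f_l$ outside the sets $S_{\nu_1}\cdots S_{\nu_l}\Omega$.

**Second part (the zero set).** Let $Z$ and $Z_l$ be the parts of $f^{-1}(0)$ and $f_l^{-1}(0)$ where $\xi\in T$. By Lemma 5.4 and induction, $Z_l$ is a solid torus containing $l$ generations of tame solid tori in the pattern $(T,\mathcal L)$. Those of the last generation have diameter $O(r^l)$.

For large $l$, Lemma 2.3 gives maps $Z_l\to Z$ and $Z\to Z_l$. They move points by $O(r^l)$ and are the identity near the common boundary $\partial T\times\{0\}$.

Suppose that $f^{-1}(0)$ is a manifold. It is connected, being a retract of Euclidean space, so $Z$ is a compact $3$-manifold with boundary. The map $Z_l\to Z$ shows that a meridian of $\partial T$ is null-homotopic in $Z$. By Dehn's lemma [9] it bounds an embedded disk. Take $n_0$ disjoint parallel copies of this disk, at mutual distance at least some $\varepsilon_0>0$.

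Map these disks into $Z_l$, with $l$ large, and apply Dehn's lemma in a small neighborhood of each image. We obtain $n_0$ meridian disks of $Z_l$ at mutual distance at least $\varepsilon_0/2$. For large $l$, no torus of generation $l$ can meet two of them. This contradicts Lemma 5.1, so $f^{-1}(0)$ is not a manifold.

**Conclusion.** The map $f$ agrees with $f_0$ outside a compact set, and $f_0$ does not depend on $\xi$. We may therefore let $\xi$ range over a large torus $\mathbb T^3$. Let $S\subset\mathbb R^{j+1}$ be a large sphere centered at $0$, and let $\eta$ be its orthogonal projection on $\mathbb R^j$. On $\mathcal M=\mathbb T^3\times S$ put
$$c(\cdot,x)=(1-x)f_0+xf.$$
For $x\in[0,1]$, all zeros lie away from the equator. There $(\xi,\eta)$ gives charts in which $\partial_u^\psi c\subset K$, so i) holds. The set $U(0)$ consists of two $3$-tori, while $U(1)$ is not a manifold. ∎
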